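# Iterative Markovian Fitting Through the Midpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) computes a Schrödinger bridge by alternating Markovian and reciprocal projections. Shi, De Bortoli, Campbell and Doucet (2023) state that its iterates converge in Kullback–Leibler divergence. Their argument uses weak compactness, closedness of two classes of path measures, and a characterization of the bridge as the only Markov reciprocal measure with the given marginals. We give a direct proof that uses none of these. Each iteration lowers the entropy by at least the mutual information of the two endpoints given the midpoint. One bounded test function and one coupling then show that, when this information tends to zero, so does the divergence from the bridge. No regularity of the iterates is assumed. For compactly supported marginals, the same idea gives a geometric rate on every time horizon.

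## 1 Introduction

The Schrödinger Bridge (SB) between two distributions is the path measure with these initial and terminal marginals that has least entropy relative to a reference diffusion. IMF (Shi et al., 2023; Peluchetti, 2023) approximates it by repeating two operations. One conditions the drift on the current state. The other keeps the endpoints and resamples the path between them from the reference bridge. The main guarantee is Theorem 8 of Shi et al. (2023): the SB $\mathbb P^\star$ is the unique fixed point, and the iterates satisfy $\mathrm{KL}(\mathbb P^n|\mathbb P^\star)\to0$.

The shortest general argument known to us is theirs. It extracts a weak limit, places it in both the Markov class and the reciprocal class, and identifies it by a characterization theorem. Two of its steps need more justification than is given.

The first is that the Markov class is weakly closed. The Markov property does not survive weak limits in general: for a random sign $\xi$, the chain $(\xi,\xi/n,\xi)$ is Markov and its limit is not. The second is the passage from weak convergence to KL convergence. Monotonicity does not supply it: the densities $1+\sin(2\pi nx)$ on $[0,1]$ converge weakly to the uniform law at constant positive divergence. These examples do not contradict the theorem, but completing that route requires further work.

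We avoid weak limits of the iterates and look only at the three times $0$, $T/2$ and $T$. First, Jensen's inequality shows that the endpoints become conditionally independent given the midpoint (Lemma 4). Second, an elementary argument turns this into KL convergence (Proposition 5), which proves the theorem under weaker assumptions (Theorem 6). Finally, we obtain a rate for compact supports (Proposition 7). Table 1 compares the two routes.

| Step | Shi et al. (2023) | This paper |
|---|---|---|
| Entropy decrease | Two Pythagorean identities | Jensen's inequality and the chain rule |
| Identifying the limit | Compactness, closedness, characterization of the SB | One bounded test function |
| Convergence in KL | Inferred from a weak limit | One maximal coupling |
| Assumptions on iterates | Regularity and $h$-transform bounds for every $n$ | Finite entropy at $n=0$ |

*Table 1: Ingredients of the two proofs.*

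**Notations.** Path measures are probability measures on $\mathrm C([0,T],\mathbb R^d)$, and $\mathbf X$ is the canonical process. We write $\mathbb P_t$ and $\mathbb P_{0,T}$ for marginals, and $\mathbb Q_{|0,T}$ for the bridges of $\mathbb Q$. The reciprocal class $\mathcal R(\mathbb Q)$ consists of the mixtures $\Pi=\Pi_{0,T}\mathbb Q_{|0,T}$. We set
$$\tau=T/2,\qquad (X,Z,Y)=(\mathbf X_0,\mathbf X_\tau,\mathbf X_T),\qquad N(x,y)=1+|x|^2+|y|^2 .$$
The centred Gaussian density with covariance $r\,\mathrm{Id}$ is $g_r$. Constants $C$ may change from line to line and never depend on $n$ or on spatial variables.

## 2 Reference Diffusions and Schrödinger Bridges

### 2.1 Setting and Classical Tools

Fix distributions $\pi_0,\pi_T$ on $\mathbb R^d$. The reference $\mathbb Q$ is the law of
$$\mathrm d\mathbf X_t=f_t(\mathbf X_t)\,\mathrm dt+\sigma_t\,\mathrm d\mathbf B_t,\qquad \mathbf X_0\sim\pi_0. \tag{1}$$
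As in Definition 1 of Shi et al. (2023), it is part of the setting that the bridges of $\mathbb Q$ solve (1) on $[0,T)$ with the additional drift
$$w_t=\sigma_t^2\nabla\log\mathbb Q_{T|t}(\mathbf X_T|\mathbf X_t).$$
Let $\mathcal D$ be the set of path measures $\mathbb P$ with $\mathbb P_0=\pi_0$, $\mathbb P_T=\pi_T$ and $\mathrm{KL}(\mathbb P|\mathbb Q)<\infty$. The following assumptions are in force throughout.

**A1.** $f$ is locally Lipschitz, $\sigma$ is continuous, and for some $K$ we have $|f_t(x)|\le K(1+|x|)$ and $1/K\le\sigma_t\le K$.

**A2.** $\pi_0$ and $\pi_T$ have finite second moments, and $\mathcal D\neq\emptyset$.

Appendix B derives both from the hypotheses of Shi et al. (2023). Besides textbook facts, we use three classical results, none of which concerns IMF.

**(G) Girsanov's formula** (Léonard, 2012, Theorems 2.1 and 2.3). Let $\mathbb P$ be a law of continuous paths on $[s,t]$ under which, in the natural filtration, $\mathbf X$ solves (1) on $[s,t)$ with an additional adapted drift $\beta$. Let $\mathbb Q'$ be the law of (1) started at time $s$ from $\mathbb P_s$. Then
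$$\mathrm{KL}(\mathbb P|\mathbb Q')=\tfrac12\textstyle\int_s^t\mathbb E_{\mathbb P}|\beta_u|^2/\sigma_u^2\,\mathrm du .$$
The cited theorems assume that the left side is finite. This holds whenever the right side is finite: switch $\beta$ off when $\int|\beta|^2$ reaches $j$, apply Novikov's criterion and Girsanov's theorem, and let $j\to\infty$ using lower semicontinuity.

**(M) Mimicking** (Gyöngy, 1986; Brunick and Shreve, 2013, Corollary 3.7). Suppose that $\mathrm d\mathbf X_t=b_t\,\mathrm dt+\sigma_t\,\mathrm d\mathbf B_t$, with $b$ adapted and $\mathbb E\int_0^T|b_t|\,\mathrm dt<\infty$. Then the SDE with drift $\mathbb E[b_t|\mathbf X_t=x]$ and the same $\sigma$ has a weak solution with the same one-time marginals as $\mathbf X$.

**(S) Schrödinger potentials** (Nutz, 2022, Section 4; Nutz and Wiesel, 2022, Sections 1 and 2). Let $c\ge0$ be measurable and $\pi_0\otimes\pi_T$-integrable. Then some coupling of $\pi_0$ and $\pi_T$ has density $e^{\varphi(x)+\psi(y)-c(x,y)}$ with respect to $\pi_0\otimes\pi_T$, where $\varphi\in\mathrm L^1(\pi_0)$ and $\psi\in\mathrm L^1(\pi_T)$.

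### 2.2 Diffusion Bridges and the Schrödinger Bridge

Let $k(z|x,y)$ be the density of $Z$ given $(X,Y)=(x,y)$ under $\mathbb Q$. We need only crude bounds on the reference.

**Lemma 1.** *(a) For $s<t$, equation (1) has a transition density $p_{s,t}$ satisfying, for some $C=C(s,t)$,*
$$e^{-CN(x,y)}\le p_{s,t}(x,y)\le e^{C(1+|y|^2)-|x-y|^2/C}.$$

*(b) For $(x,y)$ and $(x',y')$ outside a $\mathbb Q_{0,T}$-null set, $|\log k(z|x,y)|\le C(N(x,y)+|z|^2)$ and*
$$\mathrm{KL}\big(k(\cdot|x,y)\,\big|\,k(\cdot|x',y')\big)\le C\big(N(x,y)+N(x',y')\big). \tag{2}$$

*(c) If $\Pi\in\mathcal D\cap\mathcal R(\mathbb Q)$ and $t<T$, then $\mathbb E_\Pi\int_0^t|w_u|^2\,\mathrm du<\infty$.*

For the usual Brownian reference, the lemma can be read off from Gaussian formulas. For example, the left side of (2) equals $|x+y-x'-y'|^2/(2\sigma^2T)$. Its proof is needed only to cover every drift allowed by **A1**.

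The next lemma is the standard description of the SB.

**Lemma 2.** *The divergence $\mathrm{KL}(\cdot|\mathbb Q)$ has a unique minimizer $\mathbb P^\star$ on $\mathcal D$. It is Markov and belongs to $\mathcal R(\mathbb Q)$. Every $\mathbb P$ with $\mathbb P_0=\pi_0$ and $\mathbb P_T=\pi_T$ satisfies*
$$\mathrm{KL}(\mathbb P|\mathbb Q)=\mathrm{KL}(\mathbb P|\mathbb P^\star)+\mathrm{KL}(\mathbb P^\star|\mathbb Q). \tag{3}$$

We never use the converse statement, that a Markov element of $\mathcal D\cap\mathcal R(\mathbb Q)$ equals $\mathbb P^\star$.

## 3 Iterative Markovian Fitting

### 3.1 The Two Projections

**Definition 3.** For $\Pi\in\mathcal D\cap\mathcal R(\mathbb Q)$, let $v_t(x)=\mathbb E_\Pi[w_t|\mathbf X_t=x]$. A *Markovian projection* $\mathrm{proj}_{\mathcal M}(\Pi)$ is the law $\mathbb M$ of a weak solution of
$$\mathrm d\mathbf X_t=\{f_t(\mathbf X_t)+v_t(\mathbf X_t)\}\,\mathrm dt+\sigma_t\,\mathrm d\mathbf B_t$$
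with $\mathbb M_t=\Pi_t$ for all $t$. The *reciprocal projection* of $\mathbb M$ is $\mathrm{proj}_{\mathcal R}(\mathbb M)=\mathbb M_{0,T}\mathbb Q_{|0,T}$.

Lemma 4 shows that a Markovian projection exists. Shi et al. (2023) assume that $v$ is locally Lipschitz. The SDE started from $\pi_0$ then has only one solution, so the two definitions agree. Without that assumption, our results hold for any choice of projection.

We measure the failure of the Markov property at the midpoint by the conditional mutual information of $X$ and $Y$ given $Z$:
$$I(\Pi)=\mathrm{KL}\big(\Pi(\mathrm dx,\mathrm dz,\mathrm dy)\,\big|\,\Pi(\mathrm dx,\mathrm dz)\,\Pi(\mathrm dy|z)\big).$$

**Lemma 4.** *Every $\Pi\in\mathcal D\cap\mathcal R(\mathbb Q)$ has a Markovian projection. For any such projection $\mathbb M$, both $\mathbb M$ and $\mathrm{proj}_{\mathcal R}(\mathbb M)$ belong to $\mathcal D$, and*
$$\mathrm{KL}(\mathrm{proj}_{\mathcal R}(\mathbb M)|\mathbb P^\star)\le\mathrm{KL}(\mathbb M|\mathbb P^\star)\le\mathrm{KL}(\Pi|\mathbb P^\star)-I(\Pi). \tag{4}$$

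### 3.2 Convergence

Starting from $\mathbb P^0\in\mathcal D\cap\mathcal R(\mathbb Q)$, the IMF sequence is
$$\mathbb P^{2n+1}=\mathrm{proj}_{\mathcal M}(\mathbb P^{2n}),\qquad \mathbb P^{2n+2}=\mathrm{proj}_{\mathcal R}(\mathbb P^{2n+1}).$$
By (4), the divergences from $\mathbb P^\star$ decrease and $I(\mathbb P^{2n})\to0$. We need nothing else about the iteration.

**Proposition 5.** *Let $\Pi^n\in\mathcal D\cap\mathcal R(\mathbb Q)$ satisfy $\sup_n\mathrm{KL}(\Pi^n|\mathbb P^\star)<\infty$ and $I(\Pi^n)\to0$. Then $\mathrm{KL}(\Pi^n|\mathbb P^\star)\to0$.*

The idea is as follows. When $I(\Pi)$ is small, the density $h(X,Y)$ of $\Pi$ with respect to $\mathbb P^\star$ is close to a product $a(X,Z)\,b(Z,Y)$. With $Z$ frozen, the quantity
$$\frac{a}{1+a}-\frac1{1+b}=\frac{ab-1}{(1+a)(1+b)} \tag{5}$$
is a bounded function of $X$ plus a bounded function of $Y$. It is therefore orthogonal to $h-1$, because $\Pi$ and $\mathbb P^\star$ share their endpoint marginals. It also has the sign of $ab-1$, which is close to $h-1$. This forces $h$ to be close to $1$.

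**Theorem 6.** *Assume **A1** and **A2**. The Schrödinger bridge $\mathbb P^\star$ is fixed by both projections, and it is the only fixed point of IMF in $\mathcal D\cap\mathcal R(\mathbb Q)$. For every $\mathbb P^0\in\mathcal D\cap\mathcal R(\mathbb Q)$, the sequence $\mathrm{KL}(\mathbb P^n|\mathbb P^\star)$ is nonincreasing and*
$$\lim_{n\to\infty}\mathrm{KL}(\mathbb P^n|\mathbb P^\star)=0 .$$

For compact supports we may test against $\log a+\log b$ in place of (5), which gives a rate. Theorem 6 does not depend on this.

**Proposition 7.** *If $\pi_0$ and $\pi_T$ are also compactly supported, there is $\kappa\in(0,1)$, independent of $\mathbb P^0$, such that $\mathrm{KL}(\mathbb P^{2n}|\mathbb P^\star)\le(1-\kappa)^n\,\mathrm{KL}(\mathbb P^0|\mathbb P^\star)$ for all $n$.*

## 4 Related Work

**Convergence of IMF.** The algorithm and its convergence theorem are due to Peluchetti (2023, Theorem 2) and Shi et al. (2023, Theorem 8), the latter offering their proof as a simplification of the former. The compactness and closedness argument reappears for variants of IMF in Gushchin et al. (2024) and De Bortoli et al. (2024). See Tang (2026) for a recent exposition. Exponential rates are known on finite state spaces (Sokolov and Korotin, 2025), and for strongly or weakly log-concave marginals when $T$ is large (Gentiloni Silveri et al., 2025). These results do not cover the generality of Theorem 6.

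**Entropy decrease.** Lemma 4 is a variant of the Pythagorean identity of Liu et al. (2022) and Shi et al. (2023). Summing the entropy decrements follows Shi et al., who adapted it from Rüschendorf (1995). Splitting the entropy at an intermediate time is the usual way to show that the SB is Markov (Léonard, 2014).

**Other borrowed ideas.** Freezing an intermediate state to factorize the endpoint density comes from Léonard, Rœlly and Zambrini (2014, Theorem 2.14), who treat exactly Markov measures. Proposition 5 is a stable version of the resulting characterization of the SB. The function (5) is a smooth relative of the truncation of potentials used in entropic transport (see Nutz, 2022). Lemma 1(a) is a crude bound of the type of Aronson (1967), proved by the classical barrier method. Proposition 7 uses the perturbation device of Holley and Stroock (1987).

## 5 Discussion

Convergence of IMF reduces to a statement about three random variables. Within Proposition 5, convergence in total variation uses only the positivity of $k$. Second moments and the bound (2) enter in the passage to KL. We do not know whether the moment assumption can be removed from Theorem 6. The constant in Proposition 7 deteriorates quickly as the supports grow or the noise decreases. All our results concern exact projections, and do not address errors from learning the drifts.

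## Outline of the Appendix

Appendix A proves the results in the order stated. Sections A.1 and A.2 establish the background lemmas, Sections A.3 to A.5 form the convergence proof, and Section A.6 proves the rate. Appendix B checks that Theorem 6 contains the theorem of Shi et al. (2023).

## A Proofs

### A.1 Proof of Lemma 1

**(a)** Start (1) from $\mathbf X_s=x$. Fix $y\in\mathbb R^d$, $\eta\in(0,1]$ and a sign $\pm$. Let $r=r^\pm$ solve, backwards on $[s,t]$,
$$-\dot r(u)=\sigma_u^2\pm(\sqrt r+2Kr),\qquad r(t)=\eta .$$
The right side is at most $C(1+r)$, and it is at least $1/(2K^2)$ when $r$ is small. Hence $r$ stays positive and $(t-u)/C\le r(u)\le C$, uniformly in $\eta$.

Put $G(u,z)=g_{r(u)}(z-y)$, $\rho=|z-y|$ and $L=K(1+|y|)$. Then
$$\partial_uG=\tfrac12\dot r\,\Delta G,\qquad \tfrac12\Delta G=\Big(\frac{\rho^2}{2r^2}-\frac d{2r}\Big)G,\qquad |f\cdot\nabla G|\le\frac{(L+K\rho)\rho}{r}\,G .$$
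For $\mathcal A=\partial_u+f\cdot\nabla+\frac12\sigma^2\Delta$, the terms $K\rho^2/r$ cancel and we obtain
$$\pm\frac{\mathcal AG}{G}\le-\frac{\rho^2}{2r^{3/2}}+\frac{L\rho}{r}+\frac d{2\sqrt r}+dK\le\frac{L^2+d}{2\sqrt r}+dK .$$
The last expression has integral at most $C(1+|y|^2)$ over $[s,t]$. Since $G$, $\nabla G$ and $\mathcal AG$ are bounded, Itô's formula and Grönwall's lemma apply to $\mathbb E\,G(u,\mathbf X_u)$. They give
$$e^{-C(1+|y|^2)}g_{r^-(s)}(x-y)\le\mathbb E\,g_\eta(\mathbf X_t-y)\le e^{C(1+|y|^2)}g_{r^+(s)}(x-y).$$
The middle term is the density at $y$ of the law of $\mathbf X_t$ convolved with $g_\eta$. As $r^\pm(s)\in[1/C,C]$, it satisfies the bounds in (a) uniformly in $\eta$. Integrate against nonnegative continuous functions of compact support and let $\eta\to0$.

**(b)** Write $N=N(x,y)$. The Markov property gives $k(z|x,y)=p_{0,\tau}(x,z)\,p_{\tau,T}(z,y)/p_{0,T}(x,y)$. Thus (a) yields the bound on $|\log k|$, and also
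$$e^{|z-y|^2/C}\,k(z|x,y)\le e^{CN}p_{0,\tau}(x,z).$$
Integrating in $z$ and using Jensen's inequality gives $\int|z|^2k(z|x,y)\,\mathrm dz\le CN$. To obtain (2), integrate the bounds on $|\log k(\cdot|x,y)|$ and $|\log k(\cdot|x',y')|$ against $k(\cdot|x,y)$.

**(c)** On $[0,t]$, the bridge from $x$ to $y$ has density $p_{t,T}(\mathbf X_t,y)/p_{0,T}(x,y)\le e^{CN}$ with respect to the reference started at $x$. By (G), the expectation of $\int_0^t|w_u|^2\,\mathrm du$ under this bridge is at most $CN$. Integrate against $\Pi_{0,T}\ll\mathbb Q_{0,T}$ and use **A2**. ∎

### A.2 Proof of Lemma 2

Let $c(x,y)=\log(g_1(y)/p_{0,T}(x,y))$, so that $|c|\le CN$ by Lemma 1(a). Every coupling $\gamma$ of $\pi_0$ and $\pi_T$ satisfies
$$\mathrm{KL}(\gamma|\mathbb Q_{0,T})=\mathrm{KL}(\gamma|\pi_0\otimes\pi_T)+\mathrm{KL}(\pi_T|g_1)+\textstyle\int c\,\mathrm d\gamma .$$
Since $\mathcal D\ne\emptyset$, it follows that $\mathrm{KL}(\pi_T|g_1)<\infty$.

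Apply (S) to $c+CN\ge0$, and absorb $CN$ and $\log(\mathrm d\pi_T/\mathrm dg_1)$ into the potentials. We obtain a measure $\mathbb P^\star=e^{\varphi(X)+\psi(Y)}\mathbb Q$ with endpoint marginals $\pi_0,\pi_T$, where $\varphi\in\mathrm L^1(\pi_0)$ and $\psi\in\mathrm L^1(\pi_T)$. Here $\psi$ may equal $-\infty$ on a $\pi_T$-null set. The form of the density shows that $\mathbb P^\star$ is Markov and belongs to $\mathcal R(\mathbb Q)$.

The function $\varphi(X)+\psi(Y)$ has the same finite mean under every $\mathbb P$ with these marginals. This gives (3), and (3) shows that $\mathbb P^\star$ is the unique minimizer. ∎

### A.3 Proof of Lemma 4

Let $J$ be one of $[0,T]$, $[0,\tau]$ and $[\tau,T]$. Let $H_J$ be the divergence of $\Pi$, restricted to $J$, from the reference dynamics started with the same law at the left end of $J$. Since $\mathbb Q$ is Markov, the chain rule shows that $\mathrm{KL}(\Pi|\mathbb Q)-H_{[0,\tau]}-H_{[\tau,T]}$ is the conditional mutual information of $\mathbf X_{[0,\tau]}$ and $\mathbf X_{[\tau,T]}$ given $Z$. By data processing, this is at least $I(\Pi)$.

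Under $\Pi$, the process has drift $f+w$ in its filtration enlarged by $\mathbf X_T$. By Lemma 1(c) we may project onto the natural filtration of $\mathbf X_J$. The drift there is $f+\beta^J$, where $\beta^J_t$ is the corresponding conditional expectation of $w_t$. The tower property gives $\mathbb E_\Pi[\beta^J_t|\mathbf X_t]=v_t(\mathbf X_t)$ for almost every $t\in J$. Applying (G) and Jensen's inequality on each half, we obtain
$$\tfrac12\int_0^T\mathbb E_\Pi|v_t(\mathbf X_t)|^2/\sigma_t^2\,\mathrm dt\le H_{[0,\tau]}+H_{[\tau,T]}\le\mathrm{KL}(\Pi|\mathbb Q)-I(\Pi). \tag{6}$$

For $J=[0,T]$, (G) gives $\mathbb E_\Pi\int_0^T|\beta^J_t|^2\,\mathrm dt<\infty$, and Grönwall's lemma gives $\mathbb E_\Pi\sup_t|\mathbf X_t|<\infty$. The drift $f+\beta^J$ is therefore integrable, and (M) provides a Markovian projection.

For any such projection $\mathbb M$, the left side of (6) equals $\mathrm{KL}(\mathbb M|\mathbb Q)$, by (G) and $\mathbb M_t=\Pi_t$. Moreover,
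$$\mathrm{KL}(\mathrm{proj}_{\mathcal R}(\mathbb M)|\mathbb Q)=\mathrm{KL}(\mathbb M_{0,T}|\mathbb Q_{0,T})\le\mathrm{KL}(\mathbb M|\mathbb Q).$$
Both measures have endpoint marginals $\pi_0,\pi_T$, so they lie in $\mathcal D$. Now (3) gives (4). ∎

### A.4 Proof of Proposition 5

Write $\mathbb E^\star$ for expectation under $\mathbb P^\star$. A measure $\Pi\in\mathcal D\cap\mathcal R(\mathbb Q)$ has the same bridges as $\mathbb P^\star$, and $\Pi\ll\mathbb P^\star$ by (3). Hence $\Pi=h(X,Y)\,\mathbb P^\star$. With the convention $0/0=1$, set
$$a(X,Z)=\mathbb E^\star[h|X,Z],\qquad b(Z,Y)=\mathbb E^\star[h|Z,Y]\big/\mathbb E^\star[h|Z].$$
Both have mean one under $\mathbb P^\star$. Since $\mathbb P^\star$ is Markov, $ab$ is the density of $\Pi(\mathrm dx,\mathrm dz)\,\Pi(\mathrm dy|z)$ with respect to the law of $(X,Z,Y)$ under $\mathbb P^\star$. Thus $I(\Pi)=\mathbb E^\star[h\log(h/ab)]$. Expanding the logarithm gives
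$$\mathrm{KL}(\Pi|\mathbb P^\star)=I(\Pi)+\mathrm{KL}(\Pi_{0,\tau}|\mathbb P^\star_{0,\tau})+\mathrm{KL}(\Pi_{\tau,T}|\mathbb P^\star_{\tau,T})-\mathrm{KL}(\Pi_\tau|\mathbb P^\star_\tau), \tag{7}$$
where the marginal divergences are finite by data processing.

Let $\tilde{\mathbb P}$ be a law under which $(X,Y)\sim\mathbb P^\star_{0,T}$ and $Z$ is an independent nondegenerate Gaussian. Since $\Pi$ and $\mathbb P^\star$ share their endpoint marginals, conditioning on $Z$ gives
$$\tilde{\mathbb E}\big[(h-1)\{F(X,Z)+G(Z,Y)\}\big]=0\qquad\text{whenever }|F|+|G|\le C(1+|Z|^2). \tag{8}$$
Let $h_n,a_n,b_n$ be the functions attached to $\Pi^n$.

**Step 1: total variation.** By Pinsker's inequality, $\mathbb E^\star|h_n-a_nb_n|\le\sqrt{2I(\Pi^n)}$. So under $\mathbb P^\star$ we have $h_n-a_nb_n\to0$ in probability, while $a_n$ and $b_n$, having mean one, are bounded in probability. Both facts remain true under $\tilde{\mathbb P}$, because $k>0$ makes $\tilde{\mathbb P}$ absolutely continuous with respect to the law of $(X,Z,Y)$ under $\mathbb P^\star$. Also, $h_n$ has the same law under the two measures, and $(h_n)$ is uniformly integrable because $\mathbb E^\star[h_n\log h_n]$ is bounded.

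Work under $\tilde{\mathbb P}$ and define
$$S_n=(h_n-1)\,\frac{a_nb_n-1}{(1+a_n)(1+b_n)} .$$
By (5) and (8), we have $|S_n|\le|h_n-1|$ and $\tilde{\mathbb E}S_n=0$. If $S_n<0$, then $1$ lies between $h_n$ and $a_nb_n$. The negative part therefore satisfies
$$S_n^-\le\min\{|h_n-a_nb_n|,\ 1+h_n\}.$$
It tends to zero in probability and is uniformly integrable. Hence $\tilde{\mathbb E}|S_n|=2\tilde{\mathbb E}S_n^-\to0$.

The denominator of $S_n$ is bounded in probability, so $(h_n-1)(a_nb_n-1)\to0$ in probability. Consequently
$$(h_n-1)^2\le(h_n-a_nb_n)^2+2(h_n-1)(a_nb_n-1)\longrightarrow0$$
in probability. Uniform integrability gives $\mathbb E^\star|h_n-1|\to0$.

**Step 2: entropy.** Draw $\xi\sim\pi_0$. Given $\xi$, draw $(\zeta_n,\zeta_n')$ from a maximal coupling of the laws of $Y$ given $X=\xi$ under $\Pi^n$ and under $\mathbb P^\star$. The event $E_n=\{\zeta_n\neq\zeta_n'\}$ has probability $\frac12\mathbb E^\star|h_n-1|\to0$.

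Pairing $\xi$ with a draw from $k(\cdot|\xi,\zeta_n)$ produces $\Pi^n_{0,\tau}$. Using $k(\cdot|\xi,\zeta_n')$ produces $\mathbb P^\star_{0,\tau}$. By data processing and (2),
$$\begin{aligned}\mathrm{KL}(\Pi^n_{0,\tau}|\mathbb P^\star_{0,\tau})&\le\mathbb E\,\mathrm{KL}\big(k(\cdot|\xi,\zeta_n)\,\big|\,k(\cdot|\xi,\zeta_n')\big)\\&\le C\,\mathbb E\big[(1+|\xi|^2+|\zeta_n|^2+|\zeta_n'|^2)\mathbf 1_{E_n}\big].\end{aligned}$$
This tends to zero, since each of the three variables has law $\pi_0$ or $\pi_T$, and these have finite second moments. Exchanging the endpoints gives $\mathrm{KL}(\Pi^n_{\tau,T}|\mathbb P^\star_{\tau,T})\to0$. The conclusion follows from (7). ∎

### A.5 Proof of Theorem 6

By Lemma 4, the iterates exist and lie in $\mathcal D$, the sequence $\mathrm{KL}(\mathbb P^n|\mathbb P^\star)$ is nonincreasing, and
$$\textstyle\sum_nI(\mathbb P^{2n})\le\mathrm{KL}(\mathbb P^0|\mathbb P^\star)<\infty .$$
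Proposition 5 gives $\mathrm{KL}(\mathbb P^{2n}|\mathbb P^\star)\to0$, and monotonicity extends this to the whole sequence.

Taking $\Pi=\mathbb P^\star$ in (4) shows that both projections fix $\mathbb P^\star$. If $\mathbb P^0$ is any fixed point, the even iterates are constant, so $\mathrm{KL}(\mathbb P^0|\mathbb P^\star)=0$. ∎

### A.6 Proof of Proposition 7

Keep the notation of Section A.4. For $\mathbb P^\star_{0,T}$-almost every $(x,y)$, Lemma 1(b) now gives $|\log k(z|x,y)|\le C(1+|z|^2)$. Hence $k\ge\kappa g_r$ for some $r>0$ and $\kappa\in(0,1)$. Let $Z$ have density $g_r$ under $\tilde{\mathbb P}$.

Each conditional expectation defining $a$ and $b$ is a ratio of two averages of $k(Z|\cdot,\cdot)$. Therefore $|\log a|+|\log b|\le C(1+|Z|^2)$, and (8) gives $\tilde{\mathbb E}[h\log ab]=\tilde{\mathbb E}[\log ab]$. Since $h\log(h/ab)-h+ab\ge0$,
$$\begin{aligned}I(\Pi)&=\mathbb E^\star[h\log(h/ab)-h+ab]\ \ge\ \kappa\,\tilde{\mathbb E}[h\log(h/ab)-h+ab]\\&=\kappa\,\mathrm{KL}(\Pi|\mathbb P^\star)+\kappa\,\tilde{\mathbb E}[ab-1-\log ab]\ \ge\ \kappa\,\mathrm{KL}(\Pi|\mathbb P^\star).\end{aligned}$$
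Insert this in (4) and iterate. ∎

## B Comparison of Assumptions

The precise hypotheses of Theorem 8 of Shi et al. (2023) are given in their Appendices C.1 to C.6. They include our **A1** and the following conditions.

1. The reference has $\mathbb Q_0=\mathbb Q_T=\bar{\mathbb Q}$, and $\mathrm d\mathbb Q_{0,T}/\mathrm d(\bar{\mathbb Q}\otimes\bar{\mathbb Q})\ge e^{-A(x)-A(y)}$ for a measurable $A\ge0$.
2. For $\pi\in\{\pi_0,\pi_T\}$, both $\mathrm{KL}(\pi|\bar{\mathbb Q})$ and $\int A\,\mathrm d\pi$ are finite.
3. The divergences $\mathrm{KL}(\mathbb P^\star|\mathbb Q)$ and $\mathrm{KL}(\mathbb P^0|\mathbb P^\star)$ are finite.

**Second moments.** By conditions 1 and 2, there is a point $x$ with $A(x)<\infty$ and
$$\mathbb Q_{T|0}(\mathrm dy|x)\ge e^{-A(x)-A(y)}\,\bar{\mathbb Q}(\mathrm dy).$$
For the reference started at $x$, Grönwall's lemma gives $|\mathbf X_T|\le C(1+|x|+\sup_t|\int_0^t\sigma_u\,\mathrm d\mathbf B_u|)$. Thus $e^{\varepsilon|\mathbf X_T|^2}$ is integrable for some $\varepsilon>0$, and so $\int e^{\varepsilon|y|^2-A(y)}\,\bar{\mathbb Q}(\mathrm dy)<\infty$. For $\pi\in\{\pi_0,\pi_T\}$, the variational inequality for KL gives
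$$\varepsilon\int|y|^2\,\mathrm d\pi\le\int A\,\mathrm d\pi+\mathrm{KL}(\pi|\bar{\mathbb Q})+\log\int e^{\varepsilon|y|^2-A(y)}\,\bar{\mathbb Q}(\mathrm dy)<\infty .$$

**Initial law and initial iterate.** Restarting the reference from $\pi_0$ leaves its bridges, the iterates and the SB unchanged. On measures with initial law $\pi_0$, it lowers $\mathrm{KL}(\cdot|\mathbb Q)$ by the finite constant $\mathrm{KL}(\pi_0|\bar{\mathbb Q})$. Condition 3 then gives $\mathcal D\ne\emptyset$, so **A2** holds. Together with (3), it also gives $\mathbb P^0\in\mathcal D$.

Theorem 6 therefore applies whenever the hypotheses of their Theorem 8 hold, and it has the same conclusion.
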